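# Exactly Optimal Privacy-Preserving Gradient Estimation by Recursive Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms for smooth nonconvex empirical risk minimization (ERM) save privacy budget by reusing earlier noisy gradients. We ask how much can be saved, and determine the minimax error of releasing the gradients along a path, including the constant. Consider $n$ losses on $\mathbb R^d$ that are $G$-Lipschitz and $L$-smooth, and Gaussian privacy parameter $\mu$. On a worst-case path of length $\ell$ with short steps, the optimal squared error is $4dG(G+L\ell)/(n\mu)^2$, and a closed form holds for arbitrary steps. It is attained by a recursive momentum estimator that serves any adaptive optimizer. This estimator is the unique optimum among all ways of correlating Gaussian noise across iterations. In the high-dimensional, high-privacy limit it is optimal among all Rényi-private mechanisms, including biased and offline ones. On long paths with short steps it halves the variance of the best previous estimator, also with mini-batches.

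## 1 Introduction

Models trained on medical or financial records can leak those records, and differential privacy (Dwork et al., 2006) is the standard protection. For nonconvex ERM, most efficient private algorithms publish a noisy gradient at each iterate. With independent noise, as in DP-GD (Wang et al., 2017), the privacy cost grows with the number of iterations. Wang, Jayaraman, Evans and Gu (2019a) showed that smoothness allows something cheaper. Their DP-SRM algorithm updates the previous private gradient by recursive momentum (Cutkosky and Orabona, 2019) and adds noise only for the small correction. This lowers the attainable gradient norm from order $(\sqrt d/(n\epsilon))^{1/2}$ to order $(\sqrt d/(n\epsilon))^{2/3}$.

Recursive momentum was designed to reduce sampling variance, and it is not evident that it is the right tool for privacy. One could instead restart periodically, aggregate over a tree, optimize a full noise covariance, or use a nonlinear mechanism. We therefore ask: *what is the smallest error with which the gradients along an optimization path can be released privately, and which mechanism attains it?*

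The answer has a closed form, and the mechanism is recursive momentum. For a step of length $h_t$, let $\omega_t$ be the angle, capped at $\pi/2$, subtended by a chord of length $Lh_t$ on a sphere of radius $G$. The optimal squared error is
$$\frac{4dG^2}{n^2\mu^2}\Big(1+\sum_{t=1}^T\sin\omega_t\Big).\tag{1}$$

**Contributions.**

- We attain (1) online with one momentum buffer. The optimizer may choose directions and step lengths adaptively, and the guarantees do not depend on the number of steps (Theorem 5.1).
- We prove that (1) is optimal on straight paths. The bound is exact for correlated Gaussian noise whenever $d\ge3$, and asymptotically exact for arbitrary mechanisms (Theorem 5.3). A first-order recursion is also optimal for every other positive definite quadratic error criterion (Theorem 5.5).
- We preserve the constant under uniform subsampling and obtain a stationarity guarantee with explicit constants (Theorem 5.6 and Corollary 5.7).

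**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $x_+=\max\{x,0\}$. The standard normal distribution function is $\Phi$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Related Work

Arora et al. (2023) obtain the exponent $2/3$ with Private SpiderBoost, which restarts its estimator periodically. Tran and Cutkosky (2022) combine momentum with tree aggregation. Lowy et al. (2024) improve the rate for $d<n\epsilon$ by running SpiderBoost from an exponential-mechanism warm start. These works do not identify the best estimator. Table 1 compares the accuracy of the main candidates.

**Table 1.** Long-run cost of one step of length $h$, where $r=Lh/G\le1/2$. The cost takes the place of $\sin\omega_t$ in (1). Each earlier method is given full batches, its best tuning and lossless Gaussian composition (Remark 5.8).

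| Estimator | Cost per step | As $r\to0$ |
|---|---|---|
| DP-GD (Wang et al., 2017) | $1$ | $1$ |
| Private SpiderBoost (Arora et al., 2023) | at least $4r(1-r)$ | $4r$ |
| DP-SRM (Wang et al., 2019a) | $r(2-r)$ | $2r$ |
| This paper, upper and lower bound | $r\sqrt{1-r^2/4}$ | $r$ |

Outside optimization, Bao et al. (2021) reuse noise for slowly changing streams in the local model. Like DP-SRM, they bound the sensitivity of each step separately. Hall et al. (2013) release functions of bounded Sobolev norm by adding a Gaussian process with exponential covariance. Our identity (5) is a discrete form of the classical expression for the reproducing kernel norm of that process. Correlated noise is also central to DP-FTRL (Kairouz et al., 2021), whose privacy analysis does not use smoothness.

Edmonds et al. (2020) and Nikolov and Tang (2024) characterize optimal Gaussian noise by convex programs and prove approximate optimality in wider classes of mechanisms. We use the same duality, and solve both the primal and the dual explicitly for smooth losses. Sharp constants for additive noise and a single high-dimensional query are due to Dong et al. (2021) and Wei et al. (2026). Our bounds for arbitrary mechanisms build on fingerprinting (Bun et al., 2014; Dwork et al., 2015).

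## 3 Preliminaries

We identify a dataset with its losses, $S=(f_1,\dots,f_n)$, and write $F=\frac1n\sum_if_i$. Throughout, each $f_i:\mathbb R^d\to\mathbb R$ satisfies
$$\|\nabla f_i(\theta)\|\le G,\qquad\|\nabla f_i(\theta)-\nabla f_i(\theta')\|\le L\|\theta-\theta'\|.$$
Adjacent datasets differ by the replacement of one loss.

**Definition 3.1 (Privacy).** Let $p,q$ be the output laws of a mechanism on adjacent datasets. The following conditions are required for every such pair.

- $(\epsilon,\delta)$-DP: $p(O)\le e^\epsilon q(O)+\delta$ for all events $O$.
- $(\alpha,\rho)$-RDP (Mironov, 2017): $D_\alpha(p\|q):=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\le\rho$.
- $\mu$-GDP (Dong et al., 2022): $(p,q)$ is a post-processing of $(N(0,1),N(\mu,1))$.

These papers show that $(\alpha,\rho)$-RDP implies $(\rho+\log(1/\delta)/(\alpha-1),\delta)$-DP. Also, $\mu$-GDP implies $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$ and $(\epsilon,\delta_\epsilon(\mu))$-DP for all $\epsilon>0$, where
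$$\delta_\epsilon(\mu)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu).$$
Since $\int p^\alpha q^{1-\alpha}$ is jointly convex, Rényi bounds are preserved by mixing with common weights.

**Definition 3.2 (Gradient release).** An optimizer submits points $\theta^0,\theta^1,\dots$, each chosen using the earlier answers, and stops by an arbitrary finite horizon. The mechanism answers $v^0,v^1,\dots$, and the whole transcript must be private. Write $\xi^t=v^t-\nabla F(\theta^t)$. For a fixed path $\theta^0,\dots,\theta^T$ and a matrix $P\succ0$, the risks of a mechanism are
$$\mathcal R=\sup_S\max_t\mathbb E\|\xi^t\|^2,\qquad\mathcal R_P=\sup_S\mathbb E\sum_{u,t}P_{ut}\langle\xi^u,\xi^t\rangle.$$

We assume that consecutive points are distinct, since an immediate repetition can receive the previous answer.

For mini-batches we need a subsampling bound that scales with the actual difference between the two exchanged records.

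**Lemma 3.3.** Let $\alpha\ge2$, $\tau\in[0,1]$ and $\|a\|,\|a'\|\le\rho\le1/\alpha$. Put $M_a=(1-\tau)N(0,I)+\tau N(a,I)$. Then
$$D_\alpha(M_a\|M_{a'})\le(1+C\alpha\rho)\,\alpha\tau^2\|a-a'\|^2/2.$$

Bounds in terms of worst-case sensitivity appear in Wang et al. (2019a,b) and, with the sharp leading term, in Birrell et al. (2024).

## 4 Algorithm

For $t\ge1$, define
$$r_t=\frac{L\|\theta^t-\theta^{t-1}\|}{G},\quad c_t=\Big(1-\frac{r_t^2}2\Big)_+,\quad s_t=\sqrt{1-c_t^2},\quad\phi_t=\frac{c_t}{1+s_t}.\tag{2}$$
Set $s_0=1$ and $\phi_0=0$. Thus $c_t=\cos\omega_t$ and $s_t=\sin\omega_t\le r_t$, and
$$\phi_tc_t=1-s_t,\qquad\phi_t^2=\frac{1-s_t}{1+s_t},\qquad1-\phi_t\le s_t\le1-\phi_t^2\le2s_t.\tag{3}$$

> **Algorithm 1: Path-Calibrated Recursive Momentum**
>
> **Input:** $G,L$, privacy parameter $\mu$, travel budget $\Lambda\ge1$, batch sizes $b_t$.
>
> Set $\sigma^2=4G^2\Lambda/(n\mu)^2$. For $t=0,1,\dots$:
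>
> 1. Receive $\theta^t$ and compute $s_t,\phi_t$. Halt if $s_0+\dots+s_t>\Lambda$.
> 2. Draw a uniform subset $\mathcal B_t$ of $b_t$ records, and draw $z^t\sim N(0,I_d)$.
> 3. Release $v^t=\nabla F_{\mathcal B_t}(\theta^t)+\phi_t\big(v^{t-1}-\nabla F_{\mathcal B_t}(\theta^{t-1})\big)+\sigma\sqrt{1-\phi_t^2}\,z^t$.

Here $F_{\mathcal B}$ is the average loss over $\mathcal B$, and the middle term is absent at $t=0$. Line 3 has the form of the DP-SRM update with momentum parameter $\gamma=1-\phi_t$. The difference lies in the calibration. DP-SRM fixes $\gamma$ and restricts the step length to control sensitivity. Algorithm 1 accepts any step and sets the momentum and noise from its length. A step longer than $\sqrt2G/L$ receives a fresh gradient, and a short step receives a small correction. The budget $\Lambda=1+L\ell/G$ suffices for every path of length at most $\ell$.

## 5 Main Theoretical Results

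We begin with full batches, $b_t=n$.

**Theorem 5.1 (Privacy and accuracy).** Against every optimizer, Algorithm 1 is $\mu$-GDP. For each $\beta\in(0,1)$, with probability at least $1-\beta$,
$$\max_t\|\xi^t\|\le\sigma\big(\sqrt d+\sqrt{2\log(2\Lambda/\beta)}\big).$$
If the step lengths are deterministic, then each $\xi^t$ has law $N(0,\sigma^2I_d)$, even when the directions are adaptive.

**Remark 5.2 (Enforcing the assumptions).** The proof uses cancellation between consecutive steps, so clipping gradients and gradient differences separately does not justify this calibration. To enforce full-batch privacy for arbitrary losses, keep each record's running total of $\|\nabla f_i(\theta^t)-\phi_t\nabla f_i(\theta^{t-1})\|^2/(1-\phi_t^2)$. Set its contributions to zero once the total would exceed $G^2\Lambda$, as in Feldman and Zrnic (2021). The triangle inequality then gives (6) below. By Lemma 6.1, this rule never affects a record that satisfies our assumptions.

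Call a path *straight* if its points lie in order on a line. In the lower bounds, the mechanism knows the path in advance and may read the losses in full.

**Theorem 5.3 (Optimality).** Fix a straight path with arbitrary step lengths. Let $\Lambda=\sum_{t=0}^Ts_t$ and $\sigma^2=4G^2\Lambda/(n\mu)^2$, so that Algorithm 1 has risk $d\sigma^2$.

(a) Let $d\ge3$. If a $\mu$-GDP mechanism adds noise $N(0,\Gamma\otimes I_d)$ to the gradients, where $\Gamma\succ0$, then $\mathcal R\ge d\sigma^2$. Equality holds only for the noise of Algorithm 1.

(b) Let $0<\kappa\le1/8$ and suppose that
$$\mu\le\kappa,\qquad d\ge C\kappa^{-2}\log(2n(T+1)),\qquad\sqrt{d\Lambda}\le\kappa^2n\mu.$$
Every mechanism that is $(\alpha,\alpha\mu^2/2)$-RDP for all $2\le\alpha\le1+1/\mu$ has $\mathcal R\ge(1-C\kappa)d\sigma^2$.

(c) Fix $0<\epsilon\le10$ and $0<\delta\le0.2$, and define $\mu$ by $\delta_\epsilon(\mu)=\delta$. With the step lengths fixed,
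$$\liminf_{d\to\infty}\ \liminf_{n\to\infty}\ \inf_{(\epsilon,\delta)\text{-DP mechanisms}}\frac{\mathcal R}{d\sigma^2}=1.$$

**Remark 5.4 (Scope).** The last condition in (b) says that the optimal error is small relative to $G$. Some such condition is necessary, since answering zero has error at most $G$. Apart from its effect on $\Lambda$, the horizon enters only logarithmically. Part (c) holds $\delta$ fixed, and does not determine the constant when $\delta$ shrinks with $n$.

Straightness can be relaxed. The proofs of (b) and (c) give the same lower bounds, with $d$ replaced by $m$, for any path in an affine subspace of codimension $m$ whose chords satisfy $(L/G)^2\|\theta^u-\theta^t\|^2\ge2-2K_{ut}$. Here $K$ is the matrix in Lemma 6.2. This condition excludes paths that fold back on themselves, which can be long but cheap.

An optimizer might care about prefix sums or late gradients instead of the maximum error. To cover these cases, define a *general recursion* to be
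$$v^t=\nabla F(\theta^t)+\psi_t\big(v^{t-1}-\nabla F(\theta^{t-1})\big)+\tau_tz^t,$$
with deterministic $\psi_t\in[0,1]$, $\psi_0=0$ and $\tau_t>0$.

**Theorem 5.5 (Other error criteria).** Fix a straight path.

(a) If $d\ge T+2$, every mechanism in Theorem 5.3(a) can be obtained by adding independent noise to the output of a $\mu$-GDP general recursion.

(b) For every $P\succ0$, some $\mu$-GDP general recursion is optimal for $\mathcal R_P$ in the senses of Theorem 5.3(b) and (c). In the former, the last condition is replaced by $d(T+1)\le\kappa^3n^2\mu^2$.

We next show that mini-batches preserve the constant.

**Theorem 5.6 (Mini-batches).** Let $0<\kappa\le1$ and $\bar\alpha\ge2$, and use
$$b_t=\min\Big\{n,\Big\lceil\frac C\kappa\Big(\bar\alpha n\mu\sqrt{\frac{s_t}\Lambda}+\frac{n^2\mu^2s_t}{d\Lambda}\Big)\Big\rceil\Big\}.$$
Then Algorithm 1 is $(\alpha,(1+\kappa)\alpha\mu^2/2)$-RDP for $2\le\alpha\le\bar\alpha$. For deterministic step lengths, $\mathbb E\|\xi^t\|^2\le(1+\kappa)d\sigma^2$. Answering $T+1$ queries takes
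$$O\Big(T+1+\kappa^{-1}\big(\bar\alpha n\mu\sqrt{T+1}+n^2\mu^2/d\big)\Big)$$
gradient evaluations.

**Corollary 5.7 (Stationary points).** Let $D_F>0$ be a public upper bound on $F(\theta^0)-\inf F$. Set
$$\zeta=\Big(\frac{4dGLD_F}{n^2\mu^2}\Big)^{1/3},\quad h=\frac{\kappa\zeta}L,\quad T+1=\Big\lceil\frac{D_F}{\zeta h}\Big\rceil,\quad\Lambda=1+\frac{LD_F}{G\zeta}.$$
Run $\theta^{t+1}=\theta^t-hv^t/\|v^t\|$ with the estimator of Theorem 5.6, and choose $\tilde\theta$ uniformly from $\theta^0,\dots,\theta^T$. Then
$$\mathbb E\|\nabla F(\tilde\theta)\|\le(1+\kappa)\Big(3\zeta+\frac{4G\sqrt d}{n\mu}\Big).$$
If $\bar\alpha=1+\sqrt{2\log(1/\delta)}/\mu\ge2$, the run is $(\epsilon,\delta)$-DP with $\epsilon=(1+\kappa)\big(\mu^2/2+\mu\sqrt{2\log(1/\delta)}\big)$.

**Remark 5.8 (Comparison with existing methods).** Measure sensitivity in units of $2G/n$. DP-SRM charges each step a sensitivity of $1-\phi+\phi r$, and its stationary variance is $1/(1-\phi^2)$ times the injected variance. Its cost per step is therefore
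$$\min_\phi\frac{(1-\phi+\phi r)^2}{1-\phi^2}=r(2-r).$$
SpiderBoost with period $q$ sums one release of sensitivity $1$ and $q-1$ releases of sensitivity $r$. By Cauchy–Schwarz, its best cost per step is $(1+(q-1)r)^2/q\ge4r(1-r)$.

On long paths with short steps, Algorithm 1 thus matches the gradient accuracy of these methods with $1/\sqrt2$ and $1/2$ as many records, respectively. Corollary 5.7 retains their exponent $2/3$. Our lower bounds concern gradient release, and do not apply to algorithms that output only a stationary point.

## 6 Proof Outline of the Main Results

The results rest on a matching pair of exact calculations. Complete proofs are in the appendices.

### 6.1 Privacy Guarantee

Let $g_t$ be the difference between the gradients of the two exchanged losses at $\theta^t$, divided by $2G$. The squared privacy parameter of the transcript is proportional to
$$\mathcal E(g)=\sum_{t=0}^T\frac{\|g_t-\phi_tg_{t-1}\|^2}{1-\phi_t^2}.$$
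For a short step, one summand is largest when $\|g_t\|$ grows to its maximum at full speed. This cannot happen at every step. Maximizing the whole sum instead of each summand saves the factor of two.

**Lemma 6.1.** If $\|g_t\|\le1$ and $\|g_t-g_{t-1}\|\le r_t$ for all $t$, then $\mathcal E(g)\le\sum_{t=0}^Ts_t$.

### 6.2 Utility Guarantee

With full batches, the data cancel from the error:
$$\xi^t=\phi_t\xi^{t-1}+\sigma\sqrt{1-\phi_t^2}\,z^t.\tag{4}$$
For deterministic step lengths, the covariance is $\sigma^2\Sigma\otimes I_d$, where $\Sigma$ is symmetric and $\Sigma_{ut}=\prod_{u<j\le t}\phi_j$ for $u\le t$. For adaptive lengths, we bound an exponential moment whose drift is proportional to the budget spent.

### 6.3 Optimality

The lower bounds use weights on the iterations and a least favorable covariance for the gradients.

**Lemma 6.2.** Put $s_{T+1}=1$, $p_t=(s_t+s_{t+1})/2$, $P=\operatorname{diag}(p_0,\dots,p_T)$ and $K=\Sigma P\Sigma$. Then $\operatorname{tr}P=\sum_{t=0}^Ts_t$ and
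$$K_{ut}=\Sigma_{ut}\Big(1+\sum_{u<j\le t}s_j\Big)\qquad(u\le t).$$
Moreover, there are random unit vectors $g_t\in\mathbb R^2$ with $\langle g_{t-1},g_t\rangle=c_t$ and $\mathbb E\langle g_u,g_t\rangle=K_{ut}$.

These vectors rotate in a plane at full speed and reverse direction at random times, as in the telegraph process (Kac, 1974). We realize them as gradients of losses with exactly the constants $G$ and $L$, which proves part (a) of Theorem 5.3. For (b) and (c), we draw Gaussian records with covariance nearly $K$ and test each record against its negative.

## 7 Conclusions

The privacy cost of smooth gradients along a worst-case path is $1+\sum_t\sin\omega_t$, and recursive momentum attains it. In the regimes of Theorem 5.3, longer memory, nonlinear processing and advance knowledge of the path give no improvement at leading order. It would be interesting to find the exact cost of branching paths, which arise in hyperparameter search, and the corresponding constant under pure differential privacy.

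## A Proof of Main Results

### A.1 Proof of Lemmas 6.1 and 6.2

**Lemma 6.1.** We use the identity
$$\|x-\phi y\|^2=\phi\|x-y\|^2+(1-\phi)\|x\|^2-\phi(1-\phi)\|y\|^2.$$
With $\phi_{T+1}=0$, it gives
$$\mathcal E(g)=\sum_{t=0}^T\Big(\frac1{1+\phi_t}-\frac{\phi_{t+1}}{1+\phi_{t+1}}\Big)\|g_t\|^2+\sum_{t=1}^T\frac{\phi_t\|g_t-g_{t-1}\|^2}{1-\phi_t^2}.\tag{5}$$
All coefficients are nonnegative because $\phi_t\in[0,1)$. Whenever $\phi_t>0$, we have $r_t^2=2-2c_t$. Substituting the norm bounds and using (3),
$$\mathcal E(g)\le1+\sum_{t=1}^T\frac{1+\phi_t^2-2\phi_tc_t}{1-\phi_t^2}=1+\sum_{t=1}^Ts_t.\qquad\square$$

**Lemma 6.2.** The trace formula is immediate. Let $B_u=\sum_{j<u}p_j\Sigma_{ju}^2$. Then $B_0=0$ and $B_{u+1}=\phi_{u+1}^2(B_u+p_u)$, so (3) and induction give $B_u=(1-s_u)/2$. Symmetrically, $\sum_{j>t}p_j\Sigma_{tj}^2=(1-s_{t+1})/2$. Hence, for $u\le t$,
$$K_{ut}=\Sigma_{ut}\Big(\frac{1-s_u}2+\sum_{j=u}^tp_j+\frac{1-s_{t+1}}2\Big),$$
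which is the stated formula. In particular, $K_{tt}=1$ and $K_{t-1,t}=c_t$.

Let $y_1,\dots,y_T$ be a Markov chain of signs with $\mathbb E[y_{t+1}\mid y_t]=\phi_t\phi_{t+1}y_t$. Fix a unit vector $g_0$, and obtain $g_t$ by rotating $g_{t-1}$ through the angle $y_t\omega_t$. If $g_t^\perp$ is $g_t$ rotated through $\pi/2$, then
$$g_{t+1}=c_{t+1}g_t+s_{t+1}y_{t+1}g_t^\perp,\qquad g_{t-1}=c_tg_t-s_ty_tg_t^\perp.$$
Fix $u$ and put $x_t=\mathbb E\langle g_u,g_t\rangle$. For $t>u$, conditioning on $y_1,\dots,y_t$ gives
$$x_{t+1}=c_{t+1}x_t+s_{t+1}\phi_{t+1}\phi_t(c_tx_t-x_{t-1})/s_t.$$
Write $a_t=1+\sum_{u<j\le t}s_j$. The claim $x_t=\Sigma_{ut}a_t$ holds at $u$ and $u+1$. If it holds at $t-1$ and $t$, then (3) gives $\phi_t(c_tx_t-x_{t-1})=-s_t\Sigma_{ut}(a_t-1)$. Therefore
$$x_{t+1}=\Sigma_{u,t+1}\big[(1+s_{t+1})a_t-s_{t+1}(a_t-1)\big]=\Sigma_{u,t+1}a_{t+1}.\qquad\square$$

### A.2 Proof of Theorem 5.1

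**Privacy.** Fix the optimizer's coins and two adjacent datasets, and define $g_t$ as in Section 6.1. Given a history, the two laws of $v^t$ are Gaussian with covariance $\sigma^2(1-\phi_t^2)I_d$. Their means differ by $2G(g_t-\phi_tg_{t-1})/n$. Let $\mu_t$ be the length of this difference in standard deviations. Lemma 6.1 shows that, on every transcript,
$$\sum_t\mu_t^2=\frac{4G^2\mathcal E(g)}{n^2\sigma^2}\le\mu^2.\tag{6}$$

The conclusion follows from fully adaptive Gaussian composition (Smith and Thakurta, 2022), which we verify directly. Append one fictitious Gaussian observation to make the sum exactly $\mu^2$. Under the second dataset, the log-likelihood ratio $Y$ has conditional increments $N(-\mu_t^2/2,\mu_t^2)$. Thus $\mathbb E\exp(aY-a(a-1)\mu^2/2)=1$ for every real $a$, and $Y\sim N(-\mu^2/2,\mu^2)$. Since $Y$ is sufficient, the extended pair of transcripts is equivalent to $(N(0,1),N(\mu,1))$. Discarding the last observation is post-processing.

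**Accuracy.** The deterministic case follows from (4). In general, fix $\lambda\in(0,1)$ and put
$$\Psi_t=\exp\frac{\lambda\|\xi^t\|^2}{2\sigma^2},\quad M=\exp\frac{d\lambda}{2(1-\lambda)},\quad a=1-\phi_t^2,\quad w=\frac{a(1-\lambda)}{1-\lambda a}.$$
Note that $w\le a\le2s_t$. A Gaussian integral and the inequality $-\log(1-x)\le x/(1-x)$ give
$$\mathbb E[\Psi_t\mid\text{past}]=(1-\lambda a)^{-d/2}\Psi_{t-1}^{1-w}\le M^w\Psi_{t-1}^{1-w}\le\Psi_{t-1}+2Ms_t.$$
Hence $\Psi_t+2M(\Lambda-\sum_{j\le t}s_j)$, stopped at the last answer, is a nonnegative supermartingale with initial mean at most $2M\Lambda$. By Ville's inequality, with probability at least $1-\beta$,
$$\max_t\frac{\|\xi^t\|^2}{\sigma^2}\le\frac d{1-\lambda}+\frac{2\log(2\Lambda/\beta)}\lambda.$$
Choosing $\lambda$ to minimize the right side completes the proof. $\square$

### A.3 Proof of Theorem 5.3

The rescaling $f(\theta)=(G^2/L)\tilde f(L\theta/G)$ lets us take $G=L=1$. Place the path in $\mathbb R^{d-m}\times\{0\}$, where $m=d-1$ for a straight path.

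Call a matrix $g\in\mathbb R^{(T+1)\times m}$ *admissible* if its rows satisfy $\|g_t\|\le1$ and $\|g_u-g_t\|\le\|\theta^u-\theta^t\|$. Call $K\succeq0$ admissible if $K_{tt}\le1$ and $K_{uu}-2K_{ut}+K_{tt}\le\|\theta^u-\theta^t\|^2$. On a straight path, the triangle inequality reduces these conditions to consecutive pairs. Thus the vectors and the matrix of Lemma 6.2 are admissible. By Lemma C.1, every admissible $g$ is the gradient sequence of a valid loss $f_g$.

**Part (a).** Replacing $f_g$ by $-f_g$ shifts the output by $2g/n$. Privacy therefore forces $\operatorname{tr}(g^\top\Gamma^{-1}g)\le n^2\mu^2/4$. Averaging over the planar sequence in Lemma 6.2 gives $\operatorname{tr}(K\Gamma^{-1})\le n^2\mu^2/4$. By Cauchy–Schwarz,
$$\Lambda^2=\big\langle\Gamma^{1/2}P^{1/2},\Gamma^{-1/2}\Sigma P^{1/2}\big\rangle^2\le\operatorname{tr}(P\Gamma)\operatorname{tr}(K\Gamma^{-1})\le\Lambda\max_t\Gamma_{tt}\cdot\frac{n^2\mu^2}4.$$
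So $\max_t\Gamma_{tt}\ge\sigma^2$. Equality forces the two matrices in the inner product to be proportional, and hence $\Gamma=\sigma^2\Sigma$.

The other parts use the following proposition.

**Proposition A.1.** Let $P\succ0$ be arbitrary and let $K\succ0$ be admissible. Let $\lambda_1\ge\dots\ge\lambda_{T+1}$ be the eigenvalues of $(P^{1/2}KP^{1/2})^{1/2}$, and put $A_k=\lambda_1+\dots+\lambda_k$.

(i) Suppose that $\mu\le\kappa\le1/8$, $m\ge C\kappa^{-2}\log(2n(T+1))$ and $km\le\kappa^3n^2\mu^2$. Under the RDP assumption of Theorem 5.3(b),
$$\mathcal R_P\ge(1-C\kappa)\,4mA_k^2/(n\mu)^2.$$

(ii) For $\epsilon,\delta,\mu$ as in Theorem 5.3(c), the infimum of $\mathcal R_P$ over $(\epsilon,\delta)$-DP mechanisms satisfies
$$\liminf_{m\to\infty}\liminf_{n\to\infty}\frac{n^2}m\inf\mathcal R_P\ge\frac{4A_{T+1}^2}{\mu^2}.$$

*Proof.* We may assume $\mathcal R_P<\infty$. Write $P^{1/2}KP^{1/2}=U^\top\operatorname{diag}(\lambda)^2U$ with $U$ orthogonal. Let $\Pi$ project onto the first $k$ rows, and put $D=\Pi\operatorname{diag}(\lambda)$. For $\beta\in(0,1)$ and $x\in\mathbb R^{(T+1)\times m}$, define
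$$g(x)=\sqrt{\beta/m}\,P^{-1/2}U^\top\operatorname{diag}(\lambda)\,x.$$
Given $x_1,\dots,x_n$ with mean $\bar x$, let record $i$ be $f_{g(x_i)}$ if $g(x_i)$ is admissible, and zero otherwise. Let the matrix $v$ contain the last $m$ coordinates of the answers, and set
$$Z=\sqrt{m/\beta}\,\Pi UP^{1/2}v-D\bar x.$$
When all the $g(x_i)$ are admissible, $\mathbb E[\|Z\|^2\mid x_1,\dots,x_n]\le m\mathcal R_P/\beta$.

*(i)* Take $\beta=(1+\kappa)^{-2}$ and $x_i=w_i+\sqrt\kappa\,w_0$, where $w_0,\dots,w_n$ are independent standard Gaussian matrices. The columns of $g(x_i)$ are independent with law $N(0,K/((1+\kappa)m))$. There are at most $(T+1)^2$ admissibility constraints. Each fails with probability at most $\Pr(\chi_m^2>(1+\kappa)m)\le e^{-m\kappa^2/8}$. A given record is therefore replaced by zero with probability at most $n^{-4}$.

A centered Gaussian $X$ satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$, and $\|Dx_i\|_{L^2}\le\sqrt{2m}A_k$. The triangle and Cauchy–Schwarz inequalities thus give
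$$\|Z\|_{L^2}\le\sqrt{m\mathcal R_P/\beta}+2\sqrt mA_k/n.\tag{7}$$

Put $R_i=Z+Dw_i/n$ and $\bar w=\frac1n\sum_{i=1}^nw_i$. Then
$$\frac1n\sum_{i=1}^n\mathbb E\langle R_i,w_i\rangle=\frac{mA_k}n+\mathbb E\langle Z,\bar w\rangle.$$
The matrix $Z$ depends only on $x_1,\dots,x_n$ and the mechanism's coins. Also $\mathbb E[\bar w\mid x_1,\dots,x_n]=\bar x/(1+n\kappa)$. Hence
$$|\mathbb E\langle Z,\bar w\rangle|\le\frac{\|Z\|_{L^2}\|\Pi\bar x\|_{L^2}}{1+n\kappa}\le\frac{\sqrt{km/\kappa}}n\|Z\|_{L^2}\le\kappa\mu\|Z\|_{L^2}.$$
On the other hand, $R_i$ is a function of $v$ and $(w_j)_{j\ne i}$. Its conditional laws given $w_i$ therefore satisfy the Rényi bounds, and Lemma C.2 applies. Since $\|R_i\|_{L^2}\le\|Z\|_{L^2}+\sqrt mA_k/n$, combining these bounds with (7) yields
$$\frac{mA_k}n\le\frac\mu2(1+C\kappa)\Big(\sqrt{m\mathcal R_P}+\frac{3\sqrt mA_k}n\Big).$$
As $\mu/\sqrt m\le\kappa$, rearranging proves (i).

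*(ii)* Take $k=T+1$, $A=A_k$, a small $\eta>0$, and $\beta=1-\eta$. Condition a standard Gaussian matrix $x$ on the event that $g(x)$ is admissible and every row has squared norm within $\eta m$ of $m$. Call the resulting symmetric law $\nu$. For large $m$, it is within total variation distance $\eta$ of the Gaussian law. Draw the $x_i$ independently from $\nu$, and put
$$Y=\frac{nZ}{mA},\qquad\rho=\|Y\|,\qquad R_i=Y+\frac{Dx_i}{mA}.$$
For large $m$,
$$\langle R_i,x_i\rangle\ge\langle Y,x_i\rangle+1-\eta,\qquad\big|\|R_i\|-\rho\big|\le\eta.$$
Again $R_i$ is a function of the output and the other records. Apply privacy to the replacement $x_i\mapsto-x_i$ and use the symmetry of $\nu$:
$$\Pr\big(\langle R_i,x_i\rangle>\epsilon\|R_i\|^2/2\big)\le e^\epsilon\Pr\big(-\langle R_i,x_i\rangle>\epsilon\|R_i\|^2/2\big)+\delta.$$
Set $a_\eta(\rho)=\epsilon(\rho+\eta)^2/2-1+\eta$ and $b_\eta(\rho)=\epsilon(\rho-\eta)_+^2/2+1-\eta$. It follows that
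$$\Pr\big(\langle Y,x_i\rangle>a_\eta(\rho)\big)-e^\epsilon\Pr\big(-\langle Y,x_i\rangle>b_\eta(\rho)\big)\le\delta.$$

Averaging over $i$ turns each probability into the expected empirical measure of a random halfspace. For fixed $m$, the empirical measure converges to $\nu$ uniformly over halfspaces, in expectation, by the Vapnik–Chervonenkis theorem. So for all large $n$, uniformly over mechanisms,
$$\mathbb EH_\eta(\rho)\le\delta+2(1+e^\epsilon)\eta,\qquad H_\eta(\rho):=\Phi\Big(-\frac{a_\eta(\rho)}\rho\Big)-e^\epsilon\Phi\Big(-\frac{b_\eta(\rho)}\rho\Big),$$
where $H_\eta(0)=1$.

As $\eta\to0$, $H_\eta(\rho)$ converges uniformly to $H_0(\rho)=\delta_\epsilon(2/\rho)$. Indeed, the limits $1$ as $\rho\to0$ and $0$ as $\rho\to\infty$ are uniform in small $\eta$, and continuity handles the compact range between them. Lemma C.3 with $u=\rho^2/4$ now gives $\mathbb E\rho^2\ge4/\mu^2-o(1)$ as $\eta\to0$. Finally, $\mathbb E\rho^2\le n^2\mathcal R_P/(\beta mA^2)$. $\square$

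**Parts (b) and (c).** Use $P$ and $K$ from Lemma 6.2, so that $\mathcal R_P\le\Lambda\mathcal R$. The $\lambda_j$ are now the eigenvalues of $P^{1/2}\Sigma P^{1/2}$, and they sum to $\Lambda$. Proposition A.1(ii) and Theorem 5.1 give (c).

For (b), group the indices $t$ by the value of $\lfloor(s_1+\dots+s_t)/\kappa\rfloor$. There are $k\le\Lambda/\kappa$ nonempty groups. Let $t'$ be the first index in the group of $t$, and let $X\sim N(0,\Sigma)$. By (3),
$$\mathbb E(X_t-X_{t'})^2=2(1-\Sigma_{t't})\le2\sum_{t'<j\le t}s_j\le2\kappa.$$
Thus $P^{1/2}X$ has mean squared distance at most $2\kappa\Lambda$ from a fixed $k$-dimensional subspace. The variational characterization of eigenvalues gives $A_k\ge(1-2\kappa)\Lambda$. Since $km\le d\Lambda/\kappa\le\kappa^3n^2\mu^2$ and $m\ge(1-\kappa)d$, Proposition A.1(i) proves (b). $\square$

### A.4 Proof of Theorem 5.5

Keep $G=L=1$. Let $\mathcal Q$ be the convex hull of the matrices of the quadratic forms $x_t^2$ and $(x_t-x_{t-1})^2/r_t^2$. A matrix $K\succeq0$ is admissible exactly when $\operatorname{tr}(KQ)\le1$ for all $Q\in\mathcal Q$.

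Given a positive definite $Q\in\mathcal Q$, complete squares from the last index backwards using
$$ax^2+b(x-y)^2=(a+b)\Big(x-\frac{b}{a+b}y\Big)^2+\frac{ab}{a+b}y^2.$$
This gives $x^\top Qx=\sum_tq_t(x_t-\psi_tx_{t-1})^2$ with $q_t>0$, $\psi_0=0$ and $\psi_t\in[0,1]$. The general recursion with $\tau_t^2=4/(n^2\mu^2q_t)$ has noise covariance $4(n\mu)^{-2}Q^{-1}\otimes I_d$. It is $\mu$-GDP by Section A.2, because $\sum_t\mu_t^2=\mu^2\operatorname{tr}(g^\top Qg)\le\mu^2$.

**Part (a).** Put $\tilde\Gamma=(n\mu/2)^2\Gamma$. When $m\ge T+1$, every admissible $K$ equals $gg^\top$ for an admissible $g$. As in Theorem 5.3(a), privacy forces $\operatorname{tr}(K\tilde\Gamma^{-1})\le1$ for all such $K$. A small multiple of the identity is strictly feasible, so semidefinite programming duality supplies $Q\in\mathcal Q$ with $Q\succeq\tilde\Gamma^{-1}$. The difference $\Gamma-4(n\mu)^{-2}Q^{-1}$ is then positive semidefinite, and is the covariance across time of the noise to be added.

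**Part (b).** Let $Q$ minimize $\operatorname{tr}(PQ^{-1})$ over $\mathcal Q$, with minimum $J$. The minimum is attained at a positive definite matrix because the objective diverges at singular ones. The associated recursion has risk $4dJ/(n\mu)^2$.

Put $K=Q^{-1}PQ^{-1}/J$. First-order optimality gives $\operatorname{tr}(KQ')\le\operatorname{tr}(KQ)=1$ for all $Q'\in\mathcal Q$, so $K$ is admissible. Moreover, $(P^{1/2}KP^{1/2})^{1/2}=P^{1/2}Q^{-1}P^{1/2}/\sqrt J$ has trace $\sqrt J$. Proposition A.1 with $k=T+1$ gives the matching lower bounds. $\square$

### A.5 Proof of Theorem 5.6 and Corollary 5.7

Let $u_{i,t}=\nabla f_i(\theta^t)-\phi_t\nabla f_i(\theta^{t-1})$. If $c_t>0$, then $\phi_t^2r_t^2\le2c_t^2(1-c_t)\le s_t^2$, so $\|u_{i,t}\|\le G(\phi_tr_t+1-\phi_t)\le2Gs_t$. The final bound also holds when $\phi_t=0$. Hence (3) gives
$$\|u_{i,t}\|^2\le4G^2s_t(1-\phi_t^2).\tag{8}$$

**Privacy.** Suppose record $1$ is replaced, and condition on the history. If $b_t<n$, generate the batch by first drawing $b_t-1$ other records and one further record $j\ne1$. Complete the batch with record $1$ with probability $\tau=b_t/n$, and with record $j$ otherwise.

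Condition on the initial draws. After translation and scaling, the two laws of $v^t$ are $M_a$ and $M_{a'}$ from Lemma 3.3, where
$$a=\frac{u_{1,t}-u_{j,t}}{b_t\sigma\sqrt{1-\phi_t^2}}$$
and $a'$ uses the replacement record. By (8), both norms are at most $2n\mu\sqrt{s_t/\Lambda}/b_t$. Also $\tau\|a-a'\|=\mu_t$, with $\mu_t$ as in Section A.2.

Lemma 3.3, mixing and the choice of $b_t$ bound the conditional Rényi divergence by $(1+\kappa)\alpha\mu_t^2/2$. The same bound is immediate when $b_t=n$. If $p_t/q_t$ is the conditional likelihood ratio, then
$$\prod_t(p_t/q_t)^\alpha\exp\big(-(\alpha-1)(1+\kappa)\alpha\mu_t^2/2\big)$$
has mean at most one under the second dataset. Together with (6), this proves the RDP claim.

**Accuracy and complexity.** The sampling error is conditionally centered. Its second moment is at most $\max_i\|u_{i,t}\|^2/b_t$, and is zero when $b_t=n$. By (8) and the choice of $b_t$,
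$$\mathbb E\|\xi^t\|^2\le\phi_t^2\,\mathbb E\|\xi^{t-1}\|^2+(1-\phi_t^2)(1+\kappa)d\sigma^2.$$
Induction proves the accuracy claim. The algorithm evaluates at most $2\sum_tb_t$ gradients, and $\sum_t\sqrt{s_t/\Lambda}\le\sqrt{T+1}$ gives the complexity.

**The corollary.** The budget suffices because $\sum_ts_t\le1+LTh/G\le\Lambda$. Since $\langle\nabla F(\theta^t),v^t/\|v^t\|\rangle\ge\|\nabla F(\theta^t)\|-2\|\xi^t\|$, smoothness gives
$$F(\theta^{t+1})\le F(\theta^t)-h\|\nabla F(\theta^t)\|+2h\|\xi^t\|+Lh^2/2.$$
Summing over $0\le t\le T$ and taking expectations,
$$\mathbb E\|\nabla F(\tilde\theta)\|\le\zeta+\kappa\zeta/2+2\sqrt{(1+\kappa)d\sigma^2}.$$
Substituting $d\sigma^2=\zeta^2+4dG^2/(n\mu)^2$ proves the utility bound. The privacy statement is the RDP conversion at order $\bar\alpha$. $\square$

## B Proof of Lemma 3.3

Let $x\sim N(0,I)$ and $A=\langle a,x\rangle-\|a\|^2/2$. Define $A'$ likewise, and put $W=|A|+|A'|$. Relative to $N(0,I)$, the two densities are $p=1-\tau+\tau e^A$ and $q=1-\tau+\tau e^{A'}$. Both lie in $[e^{-W},e^W]$, so Taylor's theorem gives
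$$p^\alpha q^{1-\alpha}\le q+\alpha(p-q)+\binom\alpha2e^{(2\alpha-3)W}(p-q)^2.$$
For standard normal variables $N,N_1,N_2$, not necessarily independent,
$$|p-q|\le\tau e^W\|a-a'\|(|N|+\rho),\qquad2\alpha W\le\alpha\rho V,$$
where $V=2(|N_1|+|N_2|+1)$. Therefore
$$\mathbb Ep^\alpha q^{1-\alpha}\le1+\binom\alpha2\tau^2\|a-a'\|^2\,\mathbb E\big[(|N|+\alpha\rho)^2e^{\alpha\rho V}\big].$$
The function $y\mapsto\mathbb E[(|N|+y)^2e^{yV}]$ is convex on $[0,1]$, equals $1$ at zero and is at most $C$ at one. It is thus at most $1+Cy$. Taking logarithms completes the proof. $\square$

## C Auxiliary Lemmas

The first lemma uses the convex-envelope extension method of Azagra et al. (2018). An additional truncation preserves the Lipschitz constant along with the smoothness constant.

**Lemma C.1.** For every admissible $g$, there is a $1$-Lipschitz function $f_g$ with $1$-Lipschitz gradient such that $\nabla f_g(\theta^t)=(0,g_t)$ for all $t$.

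*Proof.* Write $\theta=(x,y)$ and $\theta^t=(x_t,0)$. Define
$$q_t^\pm(\theta)=\langle g_t,y\rangle\pm\tfrac12\|\theta-\theta^t\|^2,\qquad\overline f=\min\{\tfrac12,\min_tq_t^+\},\qquad\underline f=\max\{-\tfrac12,\max_tq_t^-\}.$$
We have $q_t^+\ge-1/2$ and $q_t^-\le1/2$. Minimizing over $x$ and $y$ also gives
$$q_u^+-q_t^-\ge\tfrac14\big(\|x_u-x_t\|^2-\|g_u-g_t\|^2\big)\ge0.$$
Hence $\underline f\le\overline f$.

Let $\psi$ be the convex envelope of $V=\overline f+\|\cdot\|^2/2$, and put $f_g=\psi-\|\cdot\|^2/2$. Since $\underline f+\|\cdot\|^2/2$ is convex, $\underline f\le f_g\le\overline f$. The function $V-\|\cdot\|^2$ is concave, so
$$V(\theta+z)+V(\theta-z)\le2V(\theta)+2\|z\|^2.$$
Translating each convex combination by $\pm z$ shows that $\psi$ satisfies the same inequality. Thus $f_g+\|\cdot\|^2/2$ is convex and $f_g-\|\cdot\|^2/2$ is concave, which means that $f_g$ has a $1$-Lipschitz gradient.

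The bounds $q_t^-\le f_g\le q_t^+$ identify the gradient at $\theta^t$. Finally, for $z=\nabla f_g(\theta)$, smoothness and $|f_g|\le1/2$ give $\|z\|^2\le f_g(\theta+z)-f_g(\theta-z)\le1$. $\square$

**Lemma C.2.** Let $w$ be a standard Gaussian vector, and let $R$ have the same dimension and conditional law $\mathcal M_w$. Suppose that $\mu\le1/8$ and $D_\alpha(\mathcal M_w\|\mathcal M_{w'})\le\alpha\mu^2/2$ for all $w,w'$ and $2\le\alpha\le1+1/\mu$. Then
$$\mathbb E\langle R,w\rangle\le\frac\mu2(1+C\mu)\|R\|_{L^2}.$$

*Proof.* Let $\mathbb P_\pm$ be the laws of $(R,\pm w)$, and let $\mathbb P_0$ be the product of their common marginals. By mixing, the Rényi bounds hold between any two of these three laws. Put $\ell_\pm=d\mathbb P_\pm/d\mathbb P_0$ and $\ell=\ell_+/\ell_-$. Since $\mathbb E_0\langle R,w\rangle^2=\|R\|_{L^2}^2$,
$$2\,\mathbb E\langle R,w\rangle=\mathbb E_0\big[(\ell_+-\ell_-)\langle R,w\rangle\big]\le\big(\mathbb E_-[\ell_-(\ell-1)^2]\big)^{1/2}\|R\|_{L^2}.$$
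Orders $2$ and $3$ give
$$\mathbb E_-(\ell-1)^2\le e^{\mu^2}-1,\qquad\mathbb E_-(\ell_--1)^2\le\mathbb E_0\ell_-^3-1\le e^{3\mu^2}-1.$$
For $Y=\log\ell$, orders $1/\mu$ and $1+1/\mu$, in opposite directions, give $\mathbb E_-e^{|Y|/\mu}\le2e$. Since $(e^Y-1)^4\le Y^4e^{4|Y|}\le C\mu^4e^{|Y|/\mu}$, we obtain $\mathbb E_-(\ell-1)^4\le C\mu^4$. Writing $\ell_-=1+(\ell_--1)$ and applying Cauchy–Schwarz gives $\mathbb E_-[\ell_-(\ell-1)^2]\le\mu^2+C\mu^3$. $\square$

**Lemma C.3.** For $\epsilon,\delta,\mu$ as in Theorem 5.3(c), there is $c>0$ such that
$$H(u):=\delta_\epsilon(u^{-1/2})\ge\delta-c(u-\mu^{-2})$$
for all $u\ge0$, where $H(0)=1$.

*Proof.* Differentiation gives $\delta_\epsilon'(\mu)=\Phi'(\mu/2-\epsilon/\mu)>0$. Since $\delta_\epsilon(4)\ge\delta_{10}(4)>0.23$, we have $\mu<4$. Also $-H'(u)$ is a positive multiple of $u^{-3/2}\exp(-\epsilon^2u/2-1/(8u))$, which first increases and then decreases. So $H$ is concave on some interval $[0,u_1]$ and convex afterwards.

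At zero, the tangent to $H$ at $\mu^{-2}$ has value
$$\delta+\tfrac\mu2\Phi'(\mu/2-\epsilon/\mu)\le0.2+2/\sqrt{2\pi}<1=H(0).$$
A tangent in the concave part would have value at least $H(0)$ there, so $\mu^{-2}>u_1$. The tangent therefore lies below $H$ on $[u_1,\infty)$. On $[0,u_1]$, the difference between $H$ and the tangent is concave and nonnegative at both ends. The claim follows with $c=-H'(\mu^{-2})$. $\square$
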